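# How Many Passes Does SVM Training Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

When a training set does not fit in memory, the cost of training a support vector machine is governed by the number of passes over the data. We bound this number in terms of the relative accuracy ε and an upper bound Φ ≥ 1 on the optimal objective value, for feature vectors in the unit ball. We first show that a randomized chunking method needs O((Φ/ε)^{1/3}) passes, for every kernel and every penalty c. It holds n^δ · poly(Φ/ε, 1/c) of the n points in memory, for any fixed δ > 0. We then show that no algorithm does better. The lower bound assumes c ≥ Φ, at most n^{1−δ} bits of core memory, and n polynomially large in Φ/ε. It allows randomization, shuffled data and unlimited private storage beside each point, and it is attained by kernel matrices of rank O((Φ/ε) log n). In particular, out-of-core interior point methods for kernels of rank k, run in finite precision, need Ω((k/log k)^{1/3}) iterations in the worst case, even for one percent accuracy.

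**Keywords:** Support Vector Machine, Chunking, Interior Point Method, Low-Rank Kernel, Pass Complexity

## 1. Introduction

Fine and Scheinberg (2001) showed that an iteration of an interior point method (IPM) for SVM training costs O(nk²) operations when the kernel matrix has rank k. For the number of iterations they relied on experience, which puts it at a few dozen. For data sets too large for memory they proposed to place their solver inside a chunking method. Both an IPM iteration and a round of chunking amount to a constant number of passes over the data. In each case, then, the remaining question is how many passes are needed.

We answer it in terms of the relative accuracy ε and a bound Φ on the optimal objective value. For data in the unit ball with margin γ, one may take Φ = 1/(2γ²). The answer is (Φ/ε)^{1/3}, and it rests on three observations.

1. If chunks are sampled with suitable weights, then a point outside the working set violates its margin in only a few rounds. Averaging the iterates makes these violations small.

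2. If the worst violators are also added, then large violations force an increase in the objective value. Together, these two facts make the relative error after t passes O(Φ/t³), for a working set that is polynomial in Φ, t and 1/c, times a small power of n.

3. A chain of T constraints can be hidden among random ones so that a pass uncovers only a bounded number of its links, on average. The chain affects the objective value by a factor 1+ε when T³ is of order Φ/ε.

The first two observations give an algorithm for the soft margin problem with any kernel and an unregularized bias (Theorem 1). The third gives a lower bound for all randomized algorithms with M bits of core memory (Theorem 2). For c ≥ Φ ≥ 16, ε ≤ 1/100 and rank at most k, the number of passes is

$$\Omega\Big(\min\big\{(\Phi/\epsilon)^{1/3},\ (k/\log n)^{1/3},\ (n/M)^{1/5}\big\}\Big).$$

When the first term is the smallest and M is large enough for Theorem 1 with a fixed power of n, the two bounds agree up to a constant factor.

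Chunking was already used by Boser et al. (1992). For the hard margin problem, methods that add one point per pass need O(Φ/ε) passes (Gärtner and Jaggi, 2009), and smoothing lowers the exponent of Φ to 1/2 (Soheili and Peña, 2012). Our sampling step is the reweighting of Clarkson (1995). It was brought to SVMs by Balcázar et al. (2001), and to streams by Assadi, Karpov and Zhang (2019), whose number of passes is linear in the dimension.

The exponent 1/3 is known for related upper bounds. It arises from width reduction (Christiano et al., 2011), which our second observation resembles, and from ball acceleration (Carmon et al., 2020, 2024). The closest result is that of Karmarkar, O'Carroll and Sidford (2026). They approximate the hard margin within additive error ρ using Õ(ρ^{−2/3}) matrix-vector products, which is Õ(Φ^{1/3}ε^{−2/3}) in our terms. Theorem 1 covers soft margins, has a smaller exponent of 1/ε, and has no logarithmic factor when a fixed power of n points can be stored.

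The closest lower bound is due to Kornowski and Shamir (2024). They show that deterministic algorithms need Ω̃(γ^{−2/3}) matrix-vector products to separate the data. That bound does not apply to passes, since one pass can form a k × k Newton matrix or select a whole chunk. Our instance telescopes as theirs does, but its hardness comes from pointer chasing (Nisan and Wigderson, 1993; Assadi, Chen and Khanna, 2019). We prove the version that we need.

Section 2 describes the model of computation. Section 3 presents and analyzes the chunking method, and Section 4 proves the lower bound. Section 5 discusses what remains open.

### 1.1 Notation

The training set consists of feature vectors $v_i$ with labels $a_i=\pm1$, for $i=1,\dots,n$. With $r_+=\max(r,0)$, the training problem is

$$F^*=\min_{w,b}F(w,b),\qquad F(w,b)=\tfrac12\|w\|^2+c\sum_i\big(1-a_i(\langle w,v_i\rangle+b)\big)_+ .$$

By weak duality,

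$$F^*\ \ge\ \sum_i x_i-\tfrac12\Big\|\sum_i x_ia_iv_i\Big\|^2\quad\text{whenever } a^Tx=0,\ \ 0\le x\le c. \tag{1}$$

We call a training set *Φ-bounded* if $\|v_i\|\le1$ for all $i$, both labels occur, and $F^*\le\Phi$. Since both labels occur, $F^*>0$. Throughout, $\Phi\ge1$ and $0<\epsilon\le1$.

## 2. Passes over the Data

The points are stored in a fixed order. Each has a private *record* of unlimited size, initially blank. The algorithm also has a *core memory* of M bits and free access to random bits.

A *pass* visits the points in their stored order or in its reverse. At each point, the algorithm may update the core memory and that point's record. The update may depend in any way on their contents, on the point, on its position and on the pass number. The output is a function of the final core memory. We say that the data are *shuffled* if the stored order is a uniformly random permutation, drawn once.

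This model contains out-of-core IPMs such as that of Ferris and Munson (2002). The variables belonging to point i are kept in its record. A system with matrix $D+VV^T$, where D is positive diagonal and V has k columns, is solved by the Sherman-Morrison-Woodbury formula in two passes. The first accumulates $V^TD^{-1}V$ and a right hand side, and the second writes the solution to the records.

The product form Cholesky factorization of Fine and Scheinberg (2001) fits as well. Row j of each of its k factors depends only on row j of the input and on $O(k^2)$ running sums. So one forward pass computes all the factors, and the triangular solves take one forward and one backward pass. Inner products and step lengths are running sums and minima. With either method, an iteration takes O(1) passes and $O(k^2)$ words of core memory.

## 3. Randomized Chunking

The method of this section uses no records, and it accesses the feature vectors only through the kernel. Fix an integer $L\ge1$, which trades passes against memory, and put

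$$\eta=\frac{\epsilon}{16},\qquad N=\Big\lceil\frac{\Phi}{\eta\min(c,\eta)}\Big\rceil,\qquad B=\big\lceil(30n)^{1/L}\big\rceil .$$

Let s be the smallest power of two with $s^3\ge4096L^2\Phi/\eta$, and let $m=2sBN$.

### 3.1 Fixing the bias

An optimal $w^*$ has norm at most $\sqrt{2\Phi}$. Moving the bias into the interval $|b|\le\sqrt{2\Phi}+1$ therefore increases no loss, and we may take $b^*$ in this interval. Choose a grid of $O(\sqrt\Phi/\eta)$ values of b such that one of them is within η of $b^*$. We call that value *good*. All values on the grid are processed during the same passes.

For a fixed b, define

$$r_i(w)=1-2\eta-a_i(\langle w,v_i\rangle+b),\qquad G_\tau(w)=\tfrac12\|w\|^2+c\sum_i(r_i(w)-\tau)_+ .$$

If $\tau\ge0$ and $\sigma=1-2\eta-\tau>0$, then rescaling gives

$$F(w/\sigma,\,b/\sigma)\le G_\tau(w)/\sigma^2. \tag{2}$$

Since $\sigma^2\ge2\sigma-1$, it follows that

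$$G_\tau(w)\ge(1-4\eta-2\tau)F^*. \tag{3}$$

Inequality (3) is trivial when $\sigma\le0$, so it holds for all $\tau\geq 0$. For the good value of b we also have

$$G_{-\eta}(w^*)\le F^*. \tag{4}$$

### 3.2 The procedure

The subproblem on a working set W is to minimize

$$g_W(w)=\tfrac12\|w\|^2+c\sum_{i\in W}r_i(w)_+ .$$

Denote its solution by $w_W$ and its value by $f(W)$. For the working sets $W_t$ constructed below, write $w_t=w_{W_t}$, $f_t=f(W_t)$ and $\delta_t=\|w_{t+1}-w_t\|$.

Point i is a *violator in round t* if $i\notin W_t$ and $r_i(w_t)>\eta$. Let $\ell_t(i)$ be the number of rounds among $1,\dots,t$ in which i is a violator.

**Procedure 1** (for one value of b).

1. Set $W_0=\emptyset$.
2. For $t=0,\dots,2s-1$:
   - (i) Find the N points outside $W_t$ with the largest $r_i(w_t)$, or all of them if there are fewer.
   - (ii) Draw m indices independently, with probabilities proportional to $B^{\ell_t(i)}$.
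   - (iii) Add both groups to $W_t$ to form $W_{t+1}$, and solve the subproblem.

Steps (i) and (ii) share one pass. The count $\ell_t(i)$ is recomputed from the stored working sets when point i is read, and the draws use reservoir sampling. The last pass also yields $\ell=\max_i\ell_{2s-1}(i)$.

For $h=2,4,\dots,s$, let $J_h$ consist of the $h/2$ rounds $t\in\{h,\dots,2h-1\}$ with the smallest $\delta_t$. Put

$$\bar w_h=\frac2h\sum_{t\in J_h}w_t,\qquad \tau_h=\eta+\frac{2\ell}{h}\max_{t\in J_h}\delta_t .$$

A value of b is *accepted* if $f_{2s}\le\Phi$ and $\tau_s\le2\eta$. Among the accepted values we take one with the smallest $f_{2s}$, and return the classifier $(\bar w_s,b)/(1-4\eta)$.

### 3.3 Bound on the number of violations

The next lemma combines Clarkson's argument with a leave-one-out estimate in the manner of Jaakkola and Haussler (1999).

**Lemma 1** *For the good value of b, we have $f(W)\le F^*$ for every W. Moreover, $\ell\le L$ with probability at least 0.9.*

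**Proof** Let $x\in[0,c]^W$ be optimal multipliers of the subproblem. Then

$$G_{-\eta}(w^*)\ \ge\ \tfrac12\|w^*\|^2+\sum_{i\in W}x_i\big(r_i(w^*)+\eta\big)\ \ge\ f(W)+\eta\sum_{i\in W}x_i .$$

By (4), we get $f(W)\le F^*$ and $\sum x_i\le\Phi/\eta$.

Call $i\in W$ *essential* if $r_i(w_{W\setminus i})>\eta$. The vector $x_ia_iv_i$ is a subgradient of $g_{W\setminus i}$ at $w_W$, so strong convexity gives $\|w_W-w_{W\setminus i}\|\le x_i$. If $x_i<c$, then $r_i(w_W)\le0$, and hence $r_i(w_{W\setminus i})\le x_i$. Every essential point thus has $x_i\ge\min(c,\eta)$. Consequently no set has more than N essential points.

Condition on the history before pass t+1, and imagine one additional draw in step (ii). Suppose that the additional index is a violator in round t+1. Then it occurs only once among the m+1 draws, and it is essential in the working set formed with all of them. The draws are exchangeable, so this has probability at most $N/(m+1)$.

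The total weight $Z_t=\sum_iB^{\ell_t(i)}$ therefore satisfies

$$\mathbb E Z_{t+1}\le\Big(1+\frac{BN}{m+1}\Big)\mathbb EZ_t\le\Big(1+\frac1{2s}\Big)\mathbb EZ_t .$$

Since $Z_0=n$, we obtain $\mathbb EZ_{2s}\le3n$. By Markov's inequality, $B^\ell\le Z_{2s}\le30n\le B^L$ with probability at least 0.9. ∎

### 3.4 Bound on the error in the objective value

**Lemma 2** *For every b with $f_{2s}\le\Phi$, and every $h=2,4,\dots,s$, we have $G_{\tau_h}(\bar w_h)\le f_{2h}$.*

**Proof** Let $S_t$ be the set chosen in step (i). The function $g_{W_t}$ is strongly convex and each $r_i$ is 1-Lipschitz, so

$$f_{t+1}\ \ge\ f_t+\tfrac12\delta_t^2+c\sum_{i\in S_t}\big(r_i(w_t)-\delta_t\big)_+ . \tag{5}$$

Suppose that a point outside $W_t\cup S_t$ had $r_i(w_t)>\delta_t+\eta$. Then so would all N points of $S_t$, and (5) would give $f_{t+1}>cN\eta\ge\Phi$. This is impossible, since $f_{t+1}\le f_{2s}$.

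Let $e_{ti}$ equal 1 if i is a violator in round t, and 0 otherwise. By (5) and the preceding paragraph,

$$\tfrac12\|w_t\|^2+c\sum_{i=1}^n\big(r_i(w_t)-\eta-\delta_te_{ti}\big)_+\le f_{t+1}.$$

Average this inequality over $t\in J_h$, where $f_{t+1}\le f_{2h}$. For each i, the average of $\eta+\delta_te_{ti}$ is at most $\tau_h$. The claim follows by convexity. ∎

Now take the good value of b, and assume that $\ell\le L$. Let $u_h=1-f_h/F^*$, which lies in $[0,1]$. Summing (5) gives

$$\sum_{t=h}^{2h-1}\delta_t^2\le2(f_{2h}-f_h)\le2\Phi u_h .$$

Thus $\delta_t^2\le4\Phi u_h/h$ for every $t\in J_h$, and

$$\tau_h\le\eta+4L\sqrt{\Phi u_h/h^3}. \tag{6}$$

Lemma 2 and (3) give $u_{2h}\le4\eta+2\tau_h$. Hence

$$u_{2h}\ \le\ 6\eta+8L\sqrt{\Phi u_h/h^3}\ \le\ 6\eta+\frac{u_h}{16}+\frac{256L^2\Phi}{h^3}.$$

By induction, starting from $u_2\le1$,

$$u_h\le7\eta+\frac{4096L^2\Phi}{h^3}.$$

The choice of s gives $u_s\le8\eta$, and then (6) gives $\tau_s\le2\eta$. So the good value is accepted, and the value that is finally selected has $f_{2s}\le F^*$. By Lemma 2 and (2), the returned classifier $(w,b)$ satisfies

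$$F^*\le F(w,b)\le\frac{f_{2s}}{(1-4\eta)^2}\le(1+\epsilon)F^* .$$

Each of the $O(\sqrt\Phi/\eta)$ runs stores at most $2s(m+N)$ points. We have proved the following.

**Theorem 1** *Let $c>0$, and let $L\ge1$ be an integer. On every Φ-bounded training set, stored in any order, randomized chunking makes*

$$O\big((L^2\Phi/\epsilon)^{1/3}\big)$$

*passes and stores $O\big(L^2(1+1/c)(\Phi/\epsilon)^4\,n^{1/L}\big)$ points. With probability at least 0.9, it returns a classifier $(w,b)$ and a number U with $F(w,b)\le U\le(1+\epsilon)F^*$.*

Apart from the stored points, the state consists of indices and integer counters, since everything else can be recomputed from these. With $L=\lceil\log n\rceil$, the dependence of the memory on n is polylogarithmic.

## 4. A Lower Bound for Low-Rank Kernels

In this section $c\ge\Phi\ge16$ and $\epsilon\le1/100$. The feature space is $\mathbf R^k$, and $d=k-1$. Let T be the largest integer satisfying

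$$(T+2)^3\le\frac{\Phi}{10^4\epsilon},\qquad (T+2)^3\le\frac{d}{2\cdot10^4\ln n},\qquad (T+2)^5\le\frac{n}{10^4M}. \tag{7}$$

We show that T/12 passes do not suffice. We may assume that T exceeds a large absolute constant, because at least one pass is always needed.

### 4.1 Open and closed chains

Put

$$\gamma=2/\sqrt\Phi,\qquad \rho=3\epsilon(T+2),\qquad \kappa=1/(4\sqrt d),$$

and let $p_0$ be the all-ones vector in $\mathbf R^d$. The only negative example is the origin. The positive examples are:

- the *base* $(\gamma,0)$;
- the *root* $(\gamma(1-\rho),\ \kappa p_0)$;
- $\lceil (n-3)/2\rceil$ *links* $(\gamma,\ \kappa(\beta-\alpha))$;
- $\lfloor (n-3)/2\rfloor$ *ends* $(\gamma,\ -\kappa\alpha)$.

Every link and every end has its own pair $(\alpha,\beta)$ of vectors in $\{-1,1\}^d$. An end does not use its β. By (7), both γ and γρ are at most 1/2, so all the points lie in the unit ball.

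Draw $p_1,\dots,p_{T+1}$ independently and uniformly from $\{-1,1\}^d$. In the *open* instance, T of the links receive the pairs $(p_{j-1},p_j)$, for $j=1,\dots,T$. In the *closed* instance, one end also receives the pair $(p_T,p_{T+1})$. We call these points *planted*. All other pairs are independent and uniform.

**Lemma 3** *With probability $1-O(1/n)$, the open instance has $F^*\le(1+\epsilon)\Phi/2$. With probability $1-O(1/n)$, the closed instance has $(1+6\epsilon)\Phi/2\le F^*\le\Phi$.*

**Proof** Write $\Phi_0=\Phi/2=2/\gamma^2$. For the lower bound in the closed instance, assign the following multipliers:

- $\Phi_0/(T+2)$ to the root and to each of the T+1 planted points;
- $3\epsilon\Phi_0$ to the base;
- $(1+3\epsilon)\Phi_0$ to the origin.

These are feasible in (1). The last d coordinates telescope, so $\sum x_ia_iv_i=(\gamma\Phi_0,0)$. Thus

$$F^*\ge2(1+3\epsilon)\Phi_0-\Phi_0=(1+6\epsilon)\Phi_0 .$$

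For the upper bounds, take $b=-1$ and $w=(\lambda/\gamma,\,y)$. Here y is the shortest vector with $\kappa\langle y,p_j\rangle=h_j$ for $j=0,\dots,T$, where

$$\text{open:}\quad \lambda=2+\frac\epsilon2,\quad h_j=3\rho;\qquad\quad \text{closed:}\quad \lambda=2+\frac{3\rho}{T+1},\quad h_j=3\rho\,\frac{T+1-j}{T+1}.$$

In both cases $2+\epsilon/2\le\lambda\le2+18\epsilon\le3$.

By Hoeffding's inequality and (7), with probability $1-O(1/n)$ we have $|\langle p_i,p_j\rangle|\le d/(2T)$ for all $i\ne j$. The Gram matrix of $p_0/\sqrt d,\dots,p_T/\sqrt d$ is then at least $I/2$. So y exists, and

$$\|y\|^2\le32\sum_j h_j^2\le2592\,\epsilon^2(T+2)^3\le0.52\,\epsilon\Phi_0 .$$

The vector y is independent of the unplanted pairs. For each vector α in such a pair, Hoeffding's inequality gives

$$\Pr\big(\kappa|\langle y,\alpha\rangle|>\epsilon/4\big)\le2\exp\Big(-\frac{\epsilon^2d}{2\|y\|^2}\Big)\le2n^{-3}.$$

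With probability $1-O(1/n)$, therefore, every unplanted link and end has $\langle w,v\rangle\ge\lambda-\epsilon/2\ge2$.

The remaining positive examples have the following values of $\langle w,v\rangle$: λ at the base, $(1-\rho)\lambda+3\rho$ at the root, $\lambda+h_j-h_{j-1}$ at the j-th planted link, and $\lambda-h_T$ at the planted end of the closed instance. Each is at least 2.

All losses vanish, so $F^*\le\Phi_0(\lambda/2)^2+0.26\,\epsilon\Phi_0$. This is at most $(1+\epsilon)\Phi_0$ in the open case and at most $2\Phi_0$ in the closed case. ∎

An estimate of $F^*$ with relative error at most ε thus tells the two instances apart.

### 4.2 From passes to players

Suppose that an algorithm makes $P\le T/12$ passes over the shuffled data, and fix its random bits. Replace each pass by a forward sweep followed by a backward sweep, one of which does nothing.

Cut the stored order into $q=200(T+1)^2$ segments of nearly equal length, and give each segment to a player. On her turn, a player processes her segment and writes the core memory on a public board. She keeps the records of her own points. This is a deterministic protocol with a fixed order of turns, in which each player writes at most 2PM bits.

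Let $o_j$ be the player who holds the j-th planted point. In the open instance, define $o_{T+1}$ by marking a random end. With probability at least 0.97 over the shuffle, the following three statements hold.

- **(a)** The players $o_1,\dots,o_{T+1}$ are distinct.
- **(b)** Every player holds at least $n/(4q)$ links and at least $n/(4q)$ ends.
- **(c)** At least T/6 of the triples $(o_1,o_2,o_3),(o_4,o_5,o_6),\dots$ are not monotone.

For (a), two given points share a segment with probability at most 2/q. For (b), use Hoeffding's inequality for sampling without replacement, noting that $n/q\ge50T^3$ by (7). For (c), the positions of disjoint triples have independent relative orders, and each order is non-monotone with probability 2/3. Under (a), the players are ordered as the positions are.

Fix the type of point at every position, and fix the players $o_j$, so that (a)–(c) hold. A player's input is now a list of pairs. The position of the j-th planted point is uniform among the points of the appropriate type held by $o_j$.

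Let $t_1$ be the first turn of $o_1$, and let $t_j$ be the first turn of $o_j$ after $t_{j-1}$. Put $t_j=\infty$ if there is no such turn. The three turns of a non-monotone triple cannot lie in one sweep, and there are only $2P\le T/6$ sweeps. Hence

$$t_{T+1}=\infty. \tag{8}$$

### 4.3 Delayed planting

We compare each instance with an experiment in which the j-th point is not planted until turn $t_j$.

**Lemma 4** *Under (a)–(c), the distributions of the final board for the open and closed instances are within total variation distance $2(T+1)\sqrt{4qPM/n}$.*

**Proof** Consider either instance, and let J be its number of planted points. Let $\mu_o$ be the uniform distribution on the inputs of player o. Given $p=(p_1,\dots,p_J)$, the inputs of the players are independent, with distributions that we denote by $\mu_o^p$. For $o=o_j$ with $j\le J$, the distribution $\mu_o^p$ arises from $\mu_o$ by overwriting a random pair of the appropriate type with $(p_{j-1},p_j)$. For the other players, $\mu_o^p=\mu_o$.

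For a partial or complete board π, let $A_o(\pi)$ be the set of inputs of player o that are consistent with her messages in π. Given p, the probability of π is

$$\prod_o\mu_o^p\big(A_o(\pi)\big).$$

In the *delayed experiment*, p is drawn as before, but all players start with independent uniform inputs. Let $\pi_j$ be the board just before turn $t_j$, or the final board if $t_j=\infty$. Just before turn $t_j$, for $j\le J$, player $o_j$ discards her input. She draws a new one from $\mu^p_{o_j}$ conditioned on $A_{o_j}(\pi_j)$, and continues as if she had held it from the start. If that set has probability zero, she keeps her old input. Define

$$\varphi_j=\frac{\mu^p_{o_j}\big(A_{o_j}(\pi_j)\big)}{\mu_{o_j}\big(A_{o_j}(\pi_j)\big)} .$$

If $\varphi_j>0$, the factor contributed by $o_j$ to the delayed probability of the final board π is

$$\mu_{o_j}\big(A_{o_j}(\pi_j)\big)\cdot\frac{\mu^p_{o_j}(A_{o_j}(\pi))}{\mu^p_{o_j}(A_{o_j}(\pi_j))}=\frac{\mu^p_{o_j}(A_{o_j}(\pi))}{\varphi_j}.$$

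So the true probability of $(p,\pi)$ is at least its delayed probability times $\prod_j\varphi_j$. This also holds when some $\varphi_j$ vanishes. The distance between the true and the delayed experiment is therefore at most

$$\mathbb E\Big(1-\prod_{j\le J}\varphi_j\Big)_+\le\sum_{j\le J}\mathbb E(1-\varphi_j)_+ , \tag{9}$$

where the expectations refer to the delayed experiment.

Player $o_1$ is silent before $t_1$, so $\varphi_1=1$. Let $j\ge2$, and let X be the initial input of $o_j$. She is silent from $t_{j-1}$ until $t_j$, so $A_{o_j}(\pi_j)=A_{o_j}(\pi_{j-1})$. Given $\pi_{j-1}$, the input X is uniform on this set.

Choose one of her points of the appropriate type uniformly at random. Let ν be the conditional distribution of its pair, given $\pi_{j-1}$. By Bayes' rule, $\varphi_j$ is the density of ν relative to the uniform distribution, evaluated at $(p_{j-1},p_j)$.

In the delayed experiment, nobody uses $p_{j-1}$ or $p_j$ before turn $t_{j-1}$. This pair is therefore uniform and independent of $\pi_{j-1}$. It follows that $\mathbb E(1-\varphi_j)_+$ equals the expected total variation distance between ν and the uniform distribution.

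The input X is independent of all the other randomness. Given that randomness, $\pi_{j-1}$ is determined by the at most 2PM bits that $o_j$ writes. So the mutual information between X and $\pi_{j-1}$ is at most 2PM.

The pairs in X are independent, so their individual mutual informations with $\pi_{j-1}$ sum to at most 2PM. By (b) and convexity, the expected relative entropy of ν from the uniform distribution is at most $8qPM/n$. Pinsker's and Jensen's inequalities now give

$$\mathbb E(1-\varphi_j)_+\le\sqrt{4qPM/n}.$$

By (9), each instance is within distance $(T+1)\sqrt{4qPM/n}$ of its delayed experiment. By (8), the last point is never planted in the delayed experiment. The two delayed experiments therefore produce the same distribution of boards, and the lemma follows. ∎

By (7), the distance in Lemma 4 is at most $17\sqrt{(T+1)^5M/n}\le0.17$. Allowing for the failure of (a)–(c), the outputs on the two instances are within distance 0.2. This remains true after averaging over the random bits.

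On the other hand, suppose that the algorithm estimates $F^*$ within relative error ε with probability 2/3. By Lemma 3, its outputs on the two instances are then at distance at least $1/3-O(1/n)$. This contradiction proves the following.

**Theorem 2** *Let $c\ge\Phi\ge16$, $\epsilon\le1/100$, $k,n\ge2$ and $M\ge1$. Consider a randomized algorithm with M bits of core memory that makes P passes over shuffled data. Suppose that, on every Φ-bounded set of n points in $\mathbf R^k$, it estimates $F^*$ within relative error ε with probability at least 2/3. Then*

$$P=\Omega\Big(\min\big\{(\Phi/\epsilon)^{1/3},\ (k/\log n)^{1/3},\ (n/M)^{1/5}\big\}\Big),$$

*with an absolute constant. The hard points come from a fixed set of size $2^{O(k)}$.*

A method that finds an ε-optimal classifier, or ε-optimal multipliers, can evaluate its objective value in one more pass. So the bound applies to training as well.

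### 4.4 Consequences

Take $L=\lceil8/\delta\rceil$ in Theorem 1 and $k=\lceil(\Phi/\epsilon)\ln n\rceil$ in Theorem 2. The two bounds then meet.

**Corollary 3** *Fix $0<\delta<1/2$. Let $c\ge\Phi\ge16$ and $\epsilon\le1/100$, and let $n\ge(\Phi/\epsilon)^{32/\delta}$ be sufficiently large in terms of δ. Suppose that a point can be stored in $n^{\delta/2}$ bits, and that $n^\delta\le M\le n^{1-\delta}$. Then the optimal worst-case number of passes for estimating $F^*$ within relative error ε, on Φ-bounded training sets, is*

$$\Theta\big((\Phi/\epsilon)^{1/3}\big).$$

*The constants depend only on δ. The statement holds both for shuffled data and for data in arbitrary order.*

Next take $c=\Phi=k$ and $n=k^5$ in Theorem 2.

**Corollary 4** *Consider any method for kernels of rank k that uses O(1) passes per iteration and $O(k^3)$ bits of core memory. To find the optimal value within one percent with probability 2/3, it needs $\Omega((k/\log k)^{1/3})$ iterations in the worst case over training sets of $k^5$ points.*

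By Section 2, this covers the IPM of Fine and Scheinberg with either of their two factorizations and words of O(k) bits. It also covers any change of barrier, weights, correctors or step rule that keeps these resource bounds.

## 5. Concluding Remarks

In the range of Corollary 3, chunking with importance sampling is optimal in its number of passes. Newton steps, private storage for each point and core memory as large as $n^{1-\delta}$ improve on it by at most a constant factor. A low rank makes each IPM iteration cheap, but the worst-case number of iterations still grows polynomially with the rank. These are worst-case statements. We have not tuned the chunk sizes or tested the method experimentally.

The assumption $c\ge\Phi$ can be dropped when the order is arbitrary. Replacing every point by $\lceil\Phi/c\rceil$ consecutive copies gives the same bound for any c, with n counting the points before copying. For shuffled data and small c, we have not determined the optimal number of passes.

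Two further cases lie outside our results. If the rank is much smaller than Φ/ε, the bounds of Theorems 1 and 2 do not meet. If the core memory has n bits or more, Theorem 2 gives no information.

## References

S. Assadi, Y. Chen, and S. Khanna. Polynomial pass lower bounds for graph streaming algorithms. In *STOC*, 2019.

S. Assadi, N. Karpov, and Q. Zhang. Distributed and streaming linear programming in low dimensions. In *PODS*, 2019.

J. Balcázar, Y. Dai, and O. Watanabe. A random sampling technique for training support vector machines. In *ALT*, 2001.

B. Boser, I. Guyon, and V. Vapnik. A training algorithm for optimal margin classifiers. In *COLT*, 1992.

Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, and K. Tian. Acceleration with a ball optimization oracle. In *NeurIPS*, 2020.

Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford. A whole new ball game: A primal accelerated method for matrix games and minimizing the maximum of smooth functions. In *SODA*, 2024.

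P. Christiano, J. Kelner, A. Mądry, D. Spielman, and S.-H. Teng. Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. In *STOC*, 2011.

K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42(2):488–499, 1995.

M. C. Ferris and T. S. Munson. Interior-point methods for massive support vector machines. *SIAM Journal on Optimization*, 13(3):783–804, 2002.

S. Fine and K. Scheinberg. Efficient SVM training using low-rank kernel representations. *Journal of Machine Learning Research*, 2:243–264, 2001.

B. Gärtner and M. Jaggi. Coresets for polytope distance. In *SoCG*, 2009.

T. Jaakkola and D. Haussler. Probabilistic kernel regression models. In *AISTATS*, 1999.

I. Karmarkar, L. O'Carroll, and A. Sidford. Fast, parallel, query-efficient binary classification. arXiv:2607.04062, 2026.

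G. Kornowski and O. Shamir. The oracle complexity of simplex-based matrix games. arXiv:2412.06990, 2024.

N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM Journal on Computing*, 22(1):211–219, 1993.

N. Soheili and J. Peña. A smooth perceptron algorithm. *SIAM Journal on Optimization*, 22(2):728–737, 2012.
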